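# Volatility Estimation with I.I.D. Predetermined Regressors: The Minimax Cost of an Unknown Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the minimax rate for estimating a conditional variance at a point when the regressors are i.i.d. but may depend on earlier innovations. The regressors have a density bounded below on $[0,1]$, and the innovations are standardized martingale differences with bounded conditional fourth moments. For an $\alpha$-Hölder mean ($\alpha\le1$) and a $\beta$-Hölder variance, the rate is

$$n^{-\beta/(2\beta+1)}+n^{-2\alpha(1+\alpha)/(1+2\alpha)}.$$

The lower bound holds even for uniform regressors and i.i.d. Gaussian innovations. A constant variance is estimable at rate $n^{-1/2}$ exactly when $\alpha\ge(\sqrt5-1)/4$, compared with $1/4$ under exogeneity. For uniform regressors, $\beta=2$, an interior point and a bandwidth proportional to $n^{-1/5}$, the known-mean version of the tilted estimator of Phillips and Xu (2007) can be matched uniformly to first order exactly when $\alpha>(\sqrt{29}-3)/10$.

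*Keywords:* Conditional variance function; Feedback; Minimax lower bound; Predetermined regressor; Tilted estimator; Volatility.

*JEL Classification:* C14, C22

## 1 Introduction

Estimates of volatility are usually computed without knowing the conditional mean. In the regression

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

Phillips and Xu (2007) estimate $\sigma^2(x)$ by averaging squared residuals with the tilted weights of Hall and Presnell (1999). Their estimator is non-negative. Like that of Fan and Yao (1998), it is also fully adaptive, in the sense that it behaves to first order as though $m$ were known. Their theory is for time series, with a twice differentiable mean and a mixing condition on the pairs $(X_t,Y_t)$.

For exogenous regressors much less smoothness is needed. Let $m$ be $\alpha$-Hölder and let $\sigma^2$ have two derivatives. The residual-based estimator of Hall and Carroll (1989) attains the known-mean rate $n^{-2/5}$ when $\alpha\ge1/3$. Wang, Brown, Cai and Levine (2008) showed that the true threshold for an equispaced design is $1/5$. Shen, Gao, Witten and Han (2020) found the same threshold for random designs. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) continue the random design theory for a constant variance. None of this work allows an innovation to influence later regressors.

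Such feedback is common in time series, and it is compatible with regressors that are themselves i.i.d. The rescaled lagged shock $X_t=\Phi(\varepsilon_{t-1})$, with Gaussian innovations, is a simple example. Feedback is known to make linear regression with many regressors harder (Khamaru *et al.*, 2021; Lin *et al.*, 2023; Mikusheva and Sølvsten, 2025). It is less clear that it can change a minimax rate once the law of the whole regressor sequence is fixed to be i.i.d. uniform.

This paper shows that it can, and determines the new rate with no logarithmic gap. We construct models in which the regressors are exactly i.i.d. uniform and each innovation is standard normal, independent of the past and of the current regressor. A mixture of these models is asymptotically indistinguishable from an ordinary i.i.d. sample with zero mean and a larger variance. A matching upper bound comes from an estimator that selects a nearly regular design as the observations arrive. For a twice differentiable variance, the threshold moves from $1/5$ to $(\sqrt{29}-3)/10$.

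Section 2.1 defines the estimator. Section 2.2 gives the minimax rate, the example behind it, and the range of full adaptivity. Section 3 compares the results with earlier ones, Section 4 summarizes, and the appendix contains the proofs.

## 2 Main Results

### 2.1 The estimator

Let $N=\lfloor n/2\rfloor$. Divide $[0,1]$ into blocks $B$ of equal length $\ell$. Give each block $M$ *slots*, so that there are $J=M/\ell$ slots in all, and write $j\in B$ when slot $j$ belongs to $B$.

A *selection rule* fills slot $j$ with an observation $T_j\in\{1,\dots,N\}$, where $T_j$ is a stopping time of $X_1,\dots,X_N$. One observation may fill several slots. The same rule applied to $X_{N+1},\dots,X_{2N}$ gives $T_j'\in\{N+1,\dots,2N\}$. For a kernel $K$ and $K_h(\cdot)=K(\cdot/h)/h$, define

$$S_B=\frac1{2M^2}\sum_{i,j\in B}\big(Y_{T_i}-Y_{T_j'}\big)^2,\qquad 
\widehat\sigma^2(x)=\sum_B\omega_BS_B,\qquad \omega_B=\int_BK_h(u-x)\,du. \tag{2}$$

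The estimator is non-negative whenever $K$ is. We use two rules.

*Rule A.* Take $M=\lceil n\ell\rceil$, place slot $j$ at $z_j=(j-\frac12)/J$, and set

$$T_j=\min\{t:|X_t-z_j|\le d_t\},\qquad d_t=\min\Big\{1,\frac N{(N-t+1)^2}\Big\}.$$

An empty slot thus accepts more distant observations as the sample runs out.

*Rule B (for uniform regressors).* Divide each block into equal cells of length $\ell_0\asymp n^{-1}\log^4n$. Give each cell $\lfloor N\ell_0(1-1/\log n)\rfloor$ slots. The $i$-th slot of a cell is filled by the $i$-th visit to that cell, or by observation $N$ if there is no such visit.

Under both rules $J\asymp n$. The block length is given by

$$\ell^{-1}=\big\lceil n^{(1+\alpha')/(1+2\alpha')}\big\rceil, \tag{3}$$

with $\alpha'$ specified below.

### 2.2 Limit theory

Let $\mathcal F_{t-1}$ be generated by $X_1,\dots,X_t$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$. Fix $0<\alpha\le1$, $0<\beta\le\infty$, $L>0$, $0<f_0\le1$ and $\kappa\ge3$.

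**Assumption**

(i) $X_1,\dots,X_n$ are i.i.d. on $[0,1]$ with a density $f\ge f_0$.

(ii) $E(\varepsilon_t|\mathcal F_{t-1})=0$, $E(\varepsilon_t^2|\mathcal F_{t-1})=1$ and $E(\varepsilon_t^4|\mathcal F_{t-1})\le\kappa$.

(iii) $|m(u)-m(v)|\le L|u-v|^\alpha$ on $[0,1]$.

(iv) $1/2\le\sigma^2\le2$. For $\beta<\infty$, let $\beta_0$ be the largest integer strictly below $\beta$. The derivatives of $\sigma^2$ of orders $1,\dots,\beta_0$ are bounded by $L$, and the derivative of order $\beta_0$ is $(\beta-\beta_0)$-Hölder with constant $L$. The value $\beta=\infty$ means that $\sigma^2$ is constant.

Let $\mathcal P_n$ be the set of laws of the sample that satisfy the Assumption. Let $\mathcal P_n^U$ be the subset with $f\equiv1$. Let $\mathcal P_n^G\subset\mathcal P_n^U$ be the subset in which each $\varepsilon_t$ is standard normal and independent of $\mathcal F_{t-1}$. Put

$$r=\frac\beta{2\beta+1},\qquad \rho(\alpha)=\frac{2\alpha(1+\alpha)}{1+2\alpha},\qquad \alpha_*=\frac{\sqrt{1+r^2}-1+r}2,$$

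with $r=1/2$ when $\beta=\infty$. The function $\rho$ is increasing, and $\rho(\alpha_*)=r$.

**Theorem 1.** *Fix $x\in[0,1]$. There are constants $0<c<C<\infty$ such that, for all large $n$,*

$$c\big(n^{-r}+n^{-\rho(\alpha)}\big)\le\inf_{V}\sup_{\mathcal P_n^G}E|V-\sigma^2(x)|\le\inf_{V}\sup_{\mathcal P_n}E|V-\sigma^2(x)|\le C\big(n^{-r}+n^{-\rho(\alpha)}\big),$$

*where $V$ ranges over all estimators. The upper bound is attained by (2) with Rule A, $\alpha'=\min(\alpha,\alpha_*)$, and a suitable kernel and bandwidth. In particular, the known-mean rate $n^{-r}$ is attainable if and only if $\alpha\ge\alpha_*$.*

The lower bound rests on the following example. Write $\mathrm{TV}$ for total variation distance.

**Theorem 2.** *Let $0<\alpha<1/2$. There is $c_0=c_0(\alpha,L)>0$ with the following property. Let $0<v_n\le c_0n^{-\rho(\alpha)}$, and let $g_n:[0,1]\to[0,1]$ have Lipschitz constant at most $n^{(1+\alpha)/(1+2\alpha)}$. Let $P_n^0$ be the law of $n$ i.i.d. pairs with $X$ uniform and*

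$$Y|X\sim\mathcal N\big(0,\,1+v_ng_n^2(X)\big).$$

*Then there are finite mixtures $\bar P_n$ of laws in $\mathcal P_n^G$, every component having $\sigma^2\equiv1$, such that $\mathrm{TV}(\bar P_n,P_n^0)\to0$.*

**Remarks.** The exponent has a simple informal explanation. A block contains about $D=n\ell$ observations, and variation of $m$ within the block adds $\ell^{2\alpha}$ to $S_B$. The average of $m$ over the selected points fluctuates by $n^{-\alpha}D^{-1/2}$, and the average innovation fluctuates by $D^{-1/2}$. Under exogeneity their product has mean zero. With feedback its mean can be of order $n^{-\alpha}/D$. Balancing this with $\ell^{2\alpha}$ gives (3) and the rate $n^{-\rho(\alpha)}$.

Theorem 2 shows that no method can remove this bias. A random mean at scale $\ell$ makes neighboring responses positively correlated. A second component at scale $1/n$ lets the design cancel that correlation, by favoring points where the mean is low after nearby innovations have been high. This is arranged so that the regressors remain exactly i.i.d. for each fixed mean function. Since $P_n^0$ is exogenous, a test of exogeneity has average power against these models that exceeds its size by at most $o(1)$.

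We now return to the tilted estimator. Let $\beta=2$, $x\in(0,1)$, and $h=h_0n^{-1/5}$ for a fixed $h_0>0$. Let $K$ be a symmetric density that is Lipschitz on $\mathbb R$ and supported in $[-1,1]$. If $m$ were known, the estimator of Phillips and Xu would be

$$\widetilde\sigma^2(x)=\frac{\sum_t\widehat w_tK_h(X_t-x)\{Y_t-m(X_t)\}^2}{\sum_t\widehat w_tK_h(X_t-x)}.$$

Here the probability vector $\widehat w$ maximizes $\sum_t\log w_t$ subject to $\sum_tw_t(X_t-x)K_h(X_t-x)=0$. Set $\widetilde\sigma^2(x)=0$ when it is undefined. Call an estimator $V_n$ *fully adaptive* over a class of laws if $n^{2/5}\{V_n-\widetilde\sigma^2(x)\}\to0$ in probability, uniformly over that class.

**Theorem 3.** *In the setting just described:*

*(i) If $\alpha>(\sqrt{29}-3)/10$, the estimator (2) with Rule B and $\alpha'=\min(\alpha,1/2)$ is non-negative and fully adaptive over $\mathcal P_n^U$.*

*(ii) If $\alpha\le(\sqrt{29}-3)/10$, no estimator is fully adaptive over $\mathcal P_n^G$.*

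At the threshold itself, the known-mean rate is therefore attainable but full adaptivity is not.

## 3 Other Estimators

In each of the results below the error is of order $n^{-r}+n^{-e}$, where the second term is due to the unknown mean. The last two columns give the smallest $\alpha$ for which $e\ge r$.

| Setting | Exponent $e$ | $\beta=2$ | Constant variance |
|---|---|---|---|
| I.i.d. pairs, minimax (Shen *et al.*, 2020) | $\frac{4\alpha\beta}{4\alpha\beta+2\alpha+\beta}$ | $1/5$ | $1/4$ |
| Equispaced design, minimax (Wang *et al.*, 2008) | $2\alpha$ | $1/5$ | $1/4$ |
| I.i.d. predetermined regressors, minimax (Theorem 1) | $\frac{2\alpha(1+\alpha)}{1+2\alpha}$ | $\frac{\sqrt{29}-3}{10}\approx0.239$ | $\frac{\sqrt5-1}4\approx0.309$ |
| Residual-based estimator (Hall and Carroll, 1989) | $\frac{2\alpha}{1+2\alpha}$ | $1/3$ | $1/2$ |

The new exponent is the average of those of Wang *et al.* and Hall and Carroll. The first two rates are attained by difference-based estimators. When $\alpha<\alpha_*$, Theorem 1 shows that these estimators, and all others, lose a power of $n$ relative to those rates once feedback is allowed.

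Several ingredients of the proofs have precedents. Wang *et al.* and Shen *et al.* disguise a random mean as noise by matching Gaussian moments. Bias from a triangular covariance between errors and later regressors is central to Mikusheva and Sølvsten (2025). The selection rules are related to stratified quadrature (Haber, 1966) and online thinning (Dwivedi *et al.*, 2019). The main new step is an acceptance scheme, Lemma 2 below, that creates the required feedback without changing the law of the regressors.

## 4 Summary

With i.i.d. predetermined regressors on an interval, an unknown $\alpha$-Hölder mean contributes $n^{-2\alpha(1+\alpha)/(1+2\alpha)}$ to the minimax error of variance estimation. For uniform regressors and a twice differentiable variance, the known-mean tilted estimator can be matched at interior points precisely when $\alpha>(\sqrt{29}-3)/10$.

The least favorable laws vary with $n$, and we do not claim that the pairs $(X_t,Y_t)$ are stationary or mixing under them. The results are thus compatible with those of Phillips and Xu. They show that independence of the regressors among themselves, and of the innovations among themselves, does not deliver the exogenous rates. The constants in Theorem 1 are not sharp, and the estimator uses the smoothness indices.

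## 5 Appendix

Constants $C$ may change from line to line. They do not depend on $n$ or on the law within the class considered, and $n$ is taken large. Write $\|\cdot\|_p$ for the $L^p$ norm, and put

$$e_t=\sigma(X_t)\varepsilon_t,\qquad \zeta_t=e_t^2-\sigma^2(X_t),\qquad \sigma_h^2=\int_0^1K_h(u-x)\sigma^2(u)\,du.$$

For $j\in B$ let $\omega_j=\omega_B/M$, and let $z_B$ be the midpoint of $B$. Let $\nu_j=\#\{i:T_i=T_j\}$. Primes denote the same quantities in the second half of the sample. The classes in the Assumption grow as $\alpha$ decreases.

**Lemma 1.** *Let the Assumption hold with $2\alpha\le\min(\beta,1)$. Let $K$ be bounded with compact support, and let $J\asymp n$. Suppose that for some $s\le1$, all blocks $B$ and all $j\in B$,*

$$\|\nu_j\|_4\le C,\qquad \|X_{T_j}-z_B\|_4\le C\ell,\qquad \mathrm{Var}\Big(\frac1M\sum_{j\in B}m(X_{T_j})\Big)\le\frac{Cs^2}M. \tag{4}$$

*Then $\mathcal M=\frac12\sum_j\omega_j(\zeta_{T_j}+\zeta_{T_j'})$ satisfies $E\mathcal M^2\le C/(nh)$, and*

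$$E\big|\widehat\sigma^2(x)-\sigma_h^2-\mathcal M\big|\le C\Big\{\ell^{2\alpha}+\frac sM+\frac{\ell^\alpha+M^{-1/4}}{\sqrt{nh}}\Big\}.$$

**Proof.** We have $\sum_B|\omega_B|\le C$ and $|\omega_B|\le C\ell/h$. Hence $\sum_j\omega_j^2\le C/(nh)$.

Let $\chi_t$ be $e_t$ or $\zeta_t$, and suppose that $c_j1\{T_j=t\}$ is $\mathcal F_{t-1}$-measurable for all $j,t$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give

$$E\Big(\sum_jc_j\chi_{T_j}\Big)^2\le C\sum_tE\Big(\sum_jc_j1\{T_j=t\}\Big)^2\le C\sum_jE(c_j^2\nu_j). \tag{5}$$

The same holds in the second half. This proves the bound on $E\mathcal M^2$.

Let $\mu_B=M^{-1}\sum_{j\in B}Em(X_{T_j})$, which is the same for both halves. Put $u_j=m(X_{T_j})-\mu_B$. By (4), $\|u_j\|_4\le C\ell^\alpha$. With bars denoting averages over the slots of $B$,

$$S_B=\tfrac12\overline{(u+e)^2}+\tfrac12\overline{(u'+e')^2}-(\bar u+\bar e)(\bar u'+\bar e'),$$

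$$\overline{(u+e)^2}=\overline{\sigma^2(X_T)}+\bar\zeta+\overline{u^2}+2\,\overline{ue}.$$

Multiply by $\omega_B$ and sum over blocks. The terms in $\zeta$ give $\mathcal M$. The terms in $\sigma^2$ give $\sigma_h^2$, with $L^1$ error at most $C\ell^{\min(\beta,1)}\le C\ell^{2\alpha}$. The terms in $u^2$ contribute at most $C\ell^{2\alpha}$ in $L^1$. By (5), the terms in $ue$ have second moment at most $C\ell^{2\alpha}/(nh)$.

It remains to treat the product. By (5), $\|\bar e\|_2\le CM^{-1/2}$. By (4), $\|\bar u\|_2\le CsM^{-1/2}$. Therefore

$$E|\bar u\bar u'|+E|\bar u\bar e'|+E|\bar e\bar u'|\le Cs/M.$$

Finally, $Ee_{T_j}^4=\sum_tE(1\{T_j=t\}e_t^4)\le C$, so $\|\bar e\|_4\le C$. Apply (5) in the second half with $c_j=\omega_j\bar e$, where $\bar e$ is the first-half average in the block of $j$. Since

$$E(\bar e^2\nu_j')\le\|\bar e\|_2\|\bar e\|_4\|\nu_j'\|_4\le CM^{-1/2},$$

the sum $\sum_B\omega_B\bar e\bar e'$ has second moment at most $CM^{-1/2}/(nh)$. ∎

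**Proof of Theorem 1.** If $\alpha\le\alpha_*$, then $2\alpha<1$. Also $2\alpha<\beta$, because $2\alpha/(1+4\alpha)<\rho(\alpha)\le r$.

*Upper bound.* We may assume that $\alpha=\alpha'\le\alpha_*$. For $\beta<\infty$, take $h=n^{-1/(2\beta+1)}$. Take a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\beta_0$, one-sided if $x$ is an endpoint. Then $|\sigma_h^2-\sigma^2(x)|\le Cn^{-r}$. For $\beta=\infty$, take $h=1$ and $K(u-x)=1\{0\le u\le1\}$.

We verify (4) for Rule A. Let $T_j^+$ be the second time at which $|X_t-z_j|\le d_t$. It exists because $d_{N-1}=d_N=1$.

Let $1\le y<N$. If $Nd_{T_j^+}>y$, then at most one hit occurs among the times with $N-t+1\ge N/\sqrt y$. Hits are independent, and their expected number over these times is at least

$$f_0\sum_{i=\lceil N/\sqrt y\rceil}^N\frac N{i^2}\ge f_0\Big(\frac{\sqrt y}2-1\Big).$$

Chernoff's bound gives $P(Nd_{T_j^+}>y)\le C\exp(-f_0\sqrt y/4)$. As $Nd_t\le N$, every moment of $Nd_{T_j^+}$ is bounded. The first two conditions in (4) follow, since $d_t$ is nondecreasing, $\nu_j\le2Jd_{T_j}+1$, and $|X_{T_j}-z_B|\le\ell+d_{T_j}$.

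For the third condition, put $G=\sum_{j\in B}m(X_{T_j})$. The Efron–Stein inequality states that $\mathrm{Var}\,G\le\sum_tE(G-G_t)^2$ whenever each $G_t$ is a square integrable function of the regressors other than $X_t$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $G_t$ be computed with time $t$ skipped. Only slots with $T_j=t$ change, and they move to $T_j^+$. By Cauchy–Schwarz,

$$\mathrm{Var}\,G\le L^2\sum_{j\in B}E\big\{\nu_j(2d_{T_j^+})^{2\alpha}\big\}\le CMn^{-2\alpha}.$$

So (4) holds with $s=n^{-\alpha}$. By (3), $\ell^{2\alpha}\asymp s/M\asymp n^{-\rho(\alpha)}$, and Lemma 1 gives the upper bound.

*Lower bound.* Suppose that two laws, or mixtures of laws, have values of $\sigma^2(x)$ that differ by $v$. Then the two absolute risks of any estimator sum to at least $v(1-\mathrm{TV})$.

Fix a smooth, compactly supported $g_0:\mathbb R\to[0,1]$ that equals one on $[-1,1]$. For $\beta<\infty$, $h\le1$ and a small constant $c_1>0$, the function

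$$1+c_1h^\beta g_0^2\big((\cdot-x)/h\big)$$

satisfies Assumption (iv).

First take $h=n^{-1/(2\beta+1)}$. Compare this variance with $\sigma^2\equiv1$ in the i.i.d. Gaussian model with $m=0$. The Kullback–Leibler divergence is at most $Cc_1^2$, so Pinsker's inequality gives the classical bound $cn^{-r}$. For $\beta=\infty$, compare the constants $1$ and $1+c_1n^{-1/2}$.

For $\alpha\le\alpha_*$, take instead $h=n^{-\rho(\alpha)/\beta}$, $v_n=c_1n^{-\rho(\alpha)}$ and $g_n=g_0((\cdot-x)/h)$. For $\beta=\infty$, take $g_n\equiv1$. The Lipschitz condition of Theorem 2 holds because $2\alpha<\beta$. That theorem gives the bound $cn^{-\rho(\alpha)}$. For $\alpha>\alpha_*$ this term is dominated by $n^{-r}$. ∎

**Proof of Theorem 2.** Write $g=g_n$, and in this proof set

$$\ell=n^{-(1+\alpha)/(1+2\alpha)},\qquad D=n\ell=n^{\alpha/(1+2\alpha)},\qquad a=c\ell^\alpha,\qquad b=cn^{-\alpha}.$$

Here $c>0$ is determined by $a^2+b^2=v_n$. Then $c^2\le c_0$, where we take $c_0\le1$, and

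$$a^2/b=c/D. \tag{6}$$

Fix an integer $p$ with $nD^{-p}\to0$, and put $k=4p$. Let $\delta=\tau/n$. The constant $\tau\in(0,1)$ is chosen in Step 3, and $c_0$ is chosen last.

*Step 1: the random mean.* Let $\pi$ be the Gauss–Hermite law with $k+1$ atoms. Its first $2k$ moments are those of $\mathcal N(0,1)$. Put $\psi(u)=\cos(\pi u/2)1\{|u|\le1\}$, where $\pi$ in this formula is the usual constant, so that $\sum_{j\in\mathbb Z}\psi^2(u-j)=1$. With independent coefficients $\theta_j^0,\theta_j\sim\pi$, define

$$F_0(u)=\sum_j\theta_j^0\psi(u/\ell-j),\qquad F(u)=\sum_j\theta_j\psi(u/\delta-j),\qquad m=g\,(aF_0+bF).$$

Only finitely many coefficients matter on $[0,1]$. The functions $gF_0$ and $gF$ are bounded by $C$ and have Lipschitz constants at most $C/\ell$ and $C/\delta$. Since $\min(1,y)\le y^\alpha$, the $\alpha$-Hölder constant of $m$ is at most $Cc(1+\tau^{-\alpha})$. This is at most $L$ for small $c_0$.

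The covariance $\Gamma(u,u')=EF_0(u)F_0(u')$ satisfies $\Gamma(u,u)=1$ and $|\Gamma|\le1$. It vanishes when $|u-u'|\ge2\ell$.

Let $H_0,\dots,H_k$ be the orthonormal Hermite polynomials. The first $2k$ moments of $F(u)$ are standard normal, so the variables $H_j(F(u))$ are orthonormal for each $u$. Choose bounded functions $Q_1,\dots,Q_k$ such that, for $\eta\sim\mathcal N(0,1)$,

$$E\,Q_j(\eta)H_l(\eta)=1\{j=l\},\qquad 0\le l\le k.$$

Polynomials of degree at most $k$ multiplied by $1_{[-1,1]}$ suffice, because the corresponding Gram matrix is positive definite.

*Step 2: accepting candidates.* Draw i.i.d. uniform candidates $Z_1,\dots,Z_{3n}$, independently of the coefficients, and condition on them. They are examined in order, and $I_s\in\{0,1\}$ indicates whether candidate $s$ is accepted.

Link two candidates when they are less than $2\delta$ apart, and call the connected components *clusters*. The values of $F$ on different clusters depend on disjoint sets of coefficients.

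Draw independent variables $\eta_s\sim\mathcal N(0,1)$ and $\varepsilon_s^{(2)}\sim\mathcal N(0,1/2)$. Put

$$W_s=b\,g(Z_s)F(Z_s)+\varepsilon_s^{(2)},$$

and let $\widetilde W_s$ be $W_s$ clipped to $[-\log n,\log n]$. The *record* of candidate $s$ is $(I_s,\eta_s,I_s\widetilde W_s)$.

**Lemma 2.** *There is $C_0\ge2$, depending only on $k$, for which the following holds for large $n$. Take a cluster of size $q$, label its members $1,\dots,q$ in order of examination, and suppose that $\gamma=C_0^{-q}\ge n^{-\alpha/4}$. Member $i$ can be accepted by a coin whose probability depends only on $\theta$, $\eta_i$ and the earlier records of the cluster, in such a way that:*

*(a) given $\theta$, the indicators $I_1,\dots,I_q$ are independent fair bits;*

*(b) given the earlier records, with $\theta$ integrated out, $I_i$ is a fair bit and $\eta_i$ is an independent standard normal variable;*

*(c) given the earlier records and $I_i=1$, the pair $(F(Z_i),\eta_i)$ has the same mixed moments up to order $k$ as a standard bivariate normal pair with correlation $\gamma$.*

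*Here $\theta$ denotes the coefficients of $F$ that affect the cluster.*

**Proof.** For a given acceptance pattern, let $O_i$ list $\eta_1,\dots,\eta_i$ and the accepted values among $\widetilde W_1,\dots,\widetilde W_i$. Use a product reference measure for $O_i$, under which each $\eta$ is standard normal and each $\widetilde W$ is a clipped $\mathcal N(0,1/2)$ variable.

Let $p_i$ be the density of $\widetilde W_i$ given $\theta$, relative to its reference law. The mean of $W_i$ given $\theta$ is $O(n^{-\alpha})$. The logarithmic derivatives of the normal density and tail function at $z$ are $O(1+|z|)$. Hence, including at the two clipping points,

$$\sup|p_i-1|\le Cn^{-\alpha}\log n\le\gamma.$$

Write $E_\theta$ for integration over the prior of $\theta$ with $O_i$ held fixed. Starting from $\Lambda_0=1$, define

$$R_i=\sum_{j=1}^kH_j(F(Z_i))\Big\{\gamma^jQ_j(\eta_i)\,E_\theta\Lambda_{i-1}-E_\theta\big[\Lambda_{i-1}H_j(F(Z_i))\big]\Big\},$$

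$$\Lambda_i=\begin{cases}(\Lambda_{i-1}+R_i)\,p_i,&I_i=1,\\ \Lambda_{i-1}-R_i,&I_i=0.\end{cases}$$

Accept member $i$ with probability

$$\frac{\Lambda_{i-1}+R_i}{2\Lambda_{i-1}}. \tag{7}$$

We first check that (7) is a probability. Let $y_i=\gamma+\sup|\Lambda_i-1|$, where the supremum is over all arguments and patterns. The functions $H_j(F(Z_i))$ and $Q_j$ are bounded, and $E_\theta H_j(F(Z_i))=0$ for $j\ge1$. Thus $|R_i|\le C_1y_{i-1}$, with $C_1$ depending only on $k$. It follows that

$$|\Lambda_{i-1}\pm R_i-1|\le(1+C_1)y_{i-1},\qquad y_i\le(2C_1+4)y_{i-1}.$$

Take $C_0=2C_1+4$. Since $y_0=C_0^{-q}$, we have $y_{i-1}\le1/C_0$ for $i\le q$. Hence $\Lambda_{i-1}\pm R_i\ge1/2$, as required.

By induction from (7), the joint density of $(\theta,I_1,\dots,I_i,O_i)$ is $2^{-i}\Lambda_i$, relative to the prior, counting measure and the reference measure.

We claim that $\int\Lambda_i\,dO_i=1$ for every $\theta$ and every pattern. Suppose this holds at $i-1$. The first term in braces in $R_i$ integrates to zero because $EQ_j(\eta_i)=0$. The second integrates to $E_\theta H_j(F(Z_i))=0$. As $p_i$ integrates to one, the claim holds at $i$. Each pattern therefore has probability $2^{-q}$ given $\theta$, which is (a).

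Next, $E_\theta R_i=0$. Thus $E_\theta(\Lambda_{i-1}\pm R_i)=E_\theta\Lambda_{i-1}$ for every value of $\eta_i$, which is (b).

Finally, orthonormality gives

$$E_\theta\big[(\Lambda_{i-1}+R_i)H_j(F(Z_i))\big]=\gamma^jQ_j(\eta_i)\,E_\theta\Lambda_{i-1},\qquad 1\le j\le k.$$

Together with (b), this shows that the conditional expectation of $H_j(F(Z_i))H_l(\eta_i)$ in (c) is $\gamma^j1\{j=l\}$ for $0\le j,l\le k$. These are the corresponding moments of the bivariate normal law. ∎

*Step 3: the sizes of the clusters.* Let $q_s$ be the size of the cluster containing $Z_s$, and let $\gamma_s=C_0^{-q_s}$. Choose $\tau$ so that $12\tau C_0^{4p}<1$. We show that, for some constant $C_2$, with probability tending to one,

$$\min_s\gamma_s\ge D^{-1/4},\qquad \sup_{z}\sum_{s:|Z_s-z|\le2\ell}\gamma_s^{-2}\le C_2D. \tag{8}$$

Represent the spacings of the candidates as i.i.d. standard exponential variables divided by their sum. The sum is at most $6n$ with probability tending to one. In that case adjacent candidates can be linked only if their exponential variable is below $12\tau$.

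Each cluster is therefore contained in a run of candidates joined by such small exponential variables. After extending the exponential sequence indefinitely, the successive run sizes $G_1,G_2,\dots$ are i.i.d. geometric, with $P(G_1>j)\le(12\tau)^j$. By the choice of $\tau$, the variable $G_1C_0^{2G_1}$ has a finite moment of order $2p$. Markov's inequality gives

$$P\Big(\max_{i\le3n}C_0^{G_i}>D^{1/4}\Big)\le CnD^{-p}\to0.$$

This proves the first part of (8).

By Chernoff's bound and a covering argument, with probability tending to one every interval of length $4\ell$ contains at most $u=\lceil48D\rceil$ candidates. These meet at most $u$ consecutive runs. A centered sum of $u$ independent copies of $G_1C_0^{2G_1}$ has $2p$-th moment $O(u^p)$. The uncentered sum thus exceeds twice its mean with probability $O(D^{-p})$. A union bound over at most $3n$ starting runs proves the second part.

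When (8) holds, apply Lemma 2 to each cluster with independent coins. This is permitted because $D\le n^\alpha$. Given the candidates, the records of different clusters are independent, both given the coefficients and after integrating them out. When (8) fails, let the $I_s$ be independent fair coins.

*Step 4: the innovations.* When (8) holds, define a strictly upper triangular matrix by

$$A_{ts}=-\frac{a^2}{b\gamma_s}\,g(Z_t)\,\Gamma(Z_t,Z_s),\qquad t<s. \tag{9}$$

Otherwise put $A=0$.

By (6) and (8), each row of $A$ has squared length at most $c^2C_2/D$. Each column has at most $C_2D$ nonzero entries. Applying Cauchy–Schwarz row by row gives $\|A\|\le cC_2$, which is at most $1/2$ for small $c_0$. Each column $A_{\cdot s}$ has length at most $CD^{-1/4}$.

The matrix $\Sigma=\frac12\mathrm{Id}-AA^\top$ thus satisfies $\Sigma\ge\frac14\mathrm{Id}$. With a fresh standard normal vector $\xi$, set

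$$\varepsilon^{(1)}=A\eta+\Sigma^{1/2}\xi.$$

Given the candidates, $(\varepsilon^{(1)},\eta)$ is Gaussian, with

$$\mathrm{Cov}(\varepsilon^{(1)})=\tfrac12\mathrm{Id},\qquad \mathrm{Cov}(\varepsilon_t^{(1)},\eta_s)=A_{ts}.$$

Candidate $s$ receives the response $m(Z_s)+\varepsilon_s^{(1)}+\varepsilon_s^{(2)}$. The sample consists of the first $n$ accepted candidates and their responses. If fewer than $n$ are accepted, complete it using fresh independent uniform regressors and standard normal innovations.

Fix all the coefficients. We check that the resulting law belongs to $\mathcal P_n^G$. By Lemma 2(a), the $I_s$ are independent fair bits whatever the candidates are. They are therefore independent of the candidates, and the sample regressors are exactly i.i.d. uniform.

Let $\mathcal H_s$ be generated by all the candidates, the $\eta$'s and coin randomizers up to index $s$, and both noise components up to index $s-1$. Since $A_{st}=0$ for $t\le s$, the variable $\varepsilon_s^{(1)}+\varepsilon_s^{(2)}$ is standard normal and independent of $\mathcal H_s$.

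The event that $s$ is the $t$-th accepted candidate belongs to $\mathcal H_s$. On that event, $X_1,\dots,X_t$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$ are $\mathcal H_s$-measurable. Summing over $s$, and including the case of a fresh observation, shows that $\varepsilon_t$ is standard normal and independent of $\mathcal F_{t-1}$.

The law is thus in $\mathcal P_n^G$ with $\sigma^2\equiv1$. Let $\bar P_n$ be its average over the coefficients.

*Step 5: comparison with the i.i.d. law.* We use Lindeberg's replacement method. Suppose that random vectors $U,U^*$ are independent of $\xi$ and have equal mixed moments up to order $k$. Then

$$\mathrm{TV}\big(U+\Sigma^{1/2}\xi,\;U^*+\Sigma^{1/2}\xi\big)\le C\big(E|U|^{k+1}+E|U^*|^{k+1}\big), \tag{10}$$

where $C$ depends only on $k$. To see this, fix a Borel set $S$. The $(k+1)$-th derivative of $y\mapsto P(y+\Sigma^{1/2}\xi\in S)$ in direction $u$ is bounded by $\sqrt{(k+1)!}\,|\Sigma^{-1/2}u|^{k+1}$, by differentiation of the normal density. Taylor expansion at zero gives (10).

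The probability that some $W_s$ is clipped, that (8) fails, or that fewer than $n$ candidates are accepted tends to zero. Outside these events, the sample is a fixed function of $Z$, $I$ and the vector

$$\mathbf Y=\big(a\,g(Z_s)F_0(Z_s)+I_s\widetilde W_s\big)_{s\le3n}+A\eta+\Sigma^{1/2}\xi.$$

Condition on candidates satisfying (8). Define independent *ideal records* as follows. The bit $I_s$ is fair. Independently of it, $(F_s^*,\eta_s)$ is standard bivariate normal with correlation $\gamma_s$. The value $\widetilde W_s$ is replaced by $b\,g(Z_s)F_s^*+\varepsilon_s^{(2)}$, with independent $\mathcal N(0,1/2)$ noise.

Replace the actual records by ideal ones, one at a time, starting from the last. At index $s$, condition on the earlier actual records, the later ideal records and $F_0$. By Lemma 2(b) and independence of the clusters, $I_s$ is fair in both versions, and the versions agree in law when $I_s=0$.

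When $I_s=1$, first remove the clipping, at a cost of $o(1/n)$. The noise $\varepsilon_s^{(2)}$ is independent of the other variables involved, so we may condition on it. By Lemma 2(c), inequality (10) applies to

$$U=A_{\cdot s}\,\eta_s+b\,g(Z_s)F(Z_s)\,\mathbf e_s$$

and its Gaussian counterpart, where $\mathbf e_s$ is the $s$-th coordinate vector. Both $|A_{\cdot s}|$ and $b$ are at most $CD^{-1/4}$. The cost is therefore at most $CD^{-(k+1)/4}\le CD^{-p}$.

Next replace each of the $O(n)$ coefficients $\theta_j^0$ by a standard normal variable. By (6) and (8), the vector multiplying $\theta_j^0$ has squared length at most $C_2a^2D\le Cb\le C/D$. So (10) again bounds each cost by $CD^{-p}$.

Altogether, the law of $(I,\mathbf Y)$ has changed by at most $CnD^{-p}+o(1)=o(1)$ in total variation, uniformly over candidates satisfying (8).

After these replacements, $\mathbf Y$ is centered Gaussian given $(Z,I)$. For accepted candidates $t<s$, definition (9) gives

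$$\mathrm{Cov}(\mathbf Y_t,\mathbf Y_s)=a^2g(Z_t)g(Z_s)\Gamma(Z_t,Z_s)+A_{ts}\,\gamma_s\,b\,g(Z_s)=0.$$

For an accepted candidate $s$,

$$\mathrm{Var}(\mathbf Y_s)=1+(a^2+b^2)g^2(Z_s)=1+v_ng^2(Z_s).$$

The bits are fair and independent of the candidates. Up to the negligible events above, the accepted pairs therefore have law $P_n^0$. Hence $\mathrm{TV}(\bar P_n,P_n^0)\to0$. ∎

**Proof of Theorem 3.** All stochastic orders below are uniform over $\mathcal P_n^U$. Put $\mathcal M_0=n^{-1}\sum_tK_h(X_t-x)\zeta_t$. We first show that

$$\widetilde\sigma^2(x)=\sigma_h^2+\mathcal M_0+o_p(n^{-2/5}). \tag{11}$$

The variables $G_t=(X_t-x)K_h(X_t-x)$ are i.i.d., bounded and centered, with variance of order $h$. With probability tending to one they take both signs. In that case $n\widehat w_t=(1+\lambda G_t)^{-1}>0$, where $\sum_tG_t/(1+\lambda G_t)=0$. This equation implies

$$\frac{|\lambda|}{1+C|\lambda|}\le\frac{|\sum_tG_t|}{\sum_tG_t^2}=O_p(n^{-2/5}).$$

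Thus $\lambda=O_p(n^{-2/5})$, and $n\widehat w_t=1-\lambda G_t+O_p(n^{-4/5})$ uniformly in $t$. The denominator of $\widetilde\sigma^2(x)$ is $1+o_p(1)$.

Write $e_t^2-\sigma^2(x)=\zeta_t+\{\sigma^2(X_t)-\sigma^2(x)\}$. The first term is a martingale difference. The second is i.i.d. and is $O(h)$ on the kernel window. Second moment bounds give

$$\frac1n\sum_tK_h(X_t-x)G_t\{e_t^2-\sigma^2(x)\}=o_p(1),$$

$$\frac1n\sum_tK_h(X_t-x)\{e_t^2-\sigma^2(x)\}=\sigma_h^2-\sigma^2(x)+\mathcal M_0+O_p(hn^{-2/5}).$$

The last expression is $O_p(n^{-2/5})$, and (11) follows.

(i) We may assume that $\alpha=\alpha'\le1/2$. Note that $\rho(\alpha)>2/5$. Say that Rule B *fails* if some cell has too few visits in either half. By Chernoff's bound, this has probability at most $Cn\exp(-\log^2n/C)$, which is smaller than every negative power of $n$.

When the rule does not fail, $\nu_j=1$ and $X_{T_j}$ lies in the cell of slot $j$. In an infinite i.i.d. uniform sequence, the positions of the successive visits to the cells are independent and uniform on their cells. These facts give (4) with $s=\ell_0^\alpha$. Since $s/M\le Cn^{-\rho(\alpha)}\log^2n$, Lemma 1 yields

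$$\widehat\sigma^2(x)=\sigma_h^2+\mathcal M+o_p(n^{-2/5}).$$

Write $\mathcal M=\sum_tc_t\zeta_t$, where $c_t$ is $\mathcal F_{t-1}$-measurable. Then

$$E(\mathcal M-\mathcal M_0)^2\le C\sum_tE\{c_t-K_h(X_t-x)/n\}^2.$$

The failure event contributes negligibly. Outside it, only observations within $h+\ell$ of $x$ contribute, and their expected number is $O(nh)$. For a selected observation,

$$c_t=\frac{K_h(X_t-x)+O(\ell/h^2)}{2J}.$$

As $2J/n\to1$ and $\ell/h\to0$, its difference from $K_h(X_t-x)/n$ is $o(1/(nh))$. For an unselected observation the difference is $O(1/(nh))$, and the expected number of these in the window is $o(nh)$. Hence $E(\mathcal M-\mathcal M_0)^2=o(1/(nh))$. With (11), this proves (i).

(ii) It suffices to take $\alpha=(\sqrt{29}-3)/10$, so that $\rho(\alpha)=2/5$. Apply Theorem 2 with $v_n=c_1n^{-2/5}$ and $g_n=g_0((\cdot-x)/h)$. For small $c_1>0$, the law $P_n^0$ belongs to $\mathcal P_n^G$. We have $\sigma_h^2=1+v_n$ under $P_n^0$, and $\sigma_h^2=1$ under every component of $\bar P_n$.

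Under either law, with the mixture coefficients included in the filtration, $n^{2/5}\mathcal M_0$ is a sum of martingale differences. Its conditional variance converges in probability to $V_0=2h_0^{-1}\int K^2$. The sum of the fourth moments of its terms tends to zero. It therefore converges to $\mathcal N(0,V_0)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

If $V_n$ were fully adaptive, (11) would give

$$n^{2/5}(V_n-1)\xrightarrow{d}\mathcal N(c_1,V_0)\ \text{ under }P_n^0,\qquad n^{2/5}(V_n-1)\xrightarrow{d}\mathcal N(0,V_0)\ \text{ under }\bar P_n.$$

This contradicts $\mathrm{TV}(\bar P_n,P_n^0)\to0$. ∎
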